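\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Superexponential Multistability in Memristor Neural Networks with Three-Segment Interconnections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback neural network (NN) can serve as a content addressable memory when it has many stable equilibrium points (EPs). If its activation function has a fixed number of linear segments, then $n$ neurons yield at most $c^n$ asymptotically stable EPs. In the memristor NNs (MNNs) introduced by Di Marco, Forti, Pancioni, Innocenti and Tesi, each interconnection is instead a nonlinear element with its own flux offset, and the dynamics conserves these offsets. This paper asks how many asymptotically stable EPs can coexist on a single invariant manifold of an MNN. The main result is that, for positive interconnections and passive memristors with three linear segments, the maximum is $n^{(1+o(1))n}$. We also determine the cost of limited weight resolution. Suppose each interconnection consists of at most $W$ copies of one three-segment device with equal outer slopes, and count only the stable EPs at which every interconnection is on an outer segment. The maximum is then $\min\{W\sqrt n,n\}^{(1+o(1))n}$. In particular, identical memristors suffice for $n^{(1/2-o(1))n}$ stable EPs. The lower bounds use devices with a steep middle segment and an ON/OFF ratio of order $n^3$. By contrast, convex interconnections with three-segment self-connections allow at most $3^n$ stable EPs on any manifold.
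\end{abstract}

\section{Introduction}
\label{sect:intro}

The number of stable equilibrium points (EPs) of a feedback neural network (NN) is the number of patterns that the NN can hold, and estimating it is the central problem of multistability theory. A Hopfield-type NN with $n$ sigmoidal neurons can have $2^n$ stable EPs \cite{CLS}. With a staircase activation having $2r$ corners, it can have $(r+1)^n$ \cite{WLC}. Exponentially many stable states have also been obtained in error-correcting NNs \cite{HT,CF} and, more recently, in dense associative memories \cite{KKL} and oscillator networks \cite{Ogr}. For a piecewise-linear (pwl) activation with a fixed number of segments, exponential growth cannot be exceeded. All the interconnections leaving a neuron share its nonlinearity, so there are only $c^n$ linear regions, each containing at most one isolated EP.

The memristor NNs (MNNs) of Di Marco, Forti, Pancioni, Innocenti and Tesi \cite{DFPIT} escape this argument, because of two features.

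a) Every interconnection is a memristor with its own flux. The difference between this flux and the flux of the presynaptic neuron is an invariant of motion, which we call the \emph{offset} of the interconnection.

b) On each invariant manifold the MNN reduces to $n$ differential equations, in which each offset translates the characteristic of one interconnection. The corners of different interconnections leaving a neuron therefore need not coincide.

It is proved in \cite{DFPIT} that, under irreducibility and a boundedness condition, almost every solution of an MNN converges to an EP. That paper also counts the EPs of a four-neuron MNN with three-segment memristors. When offsets are introduced, the number of linear regions rises from $81$ to $1125$, but the number of stable EPs falls from $2^4=16$ to $2$ \cite[Table~3]{DFPIT}. This suggests a question.

\begin{quote}
\emph{Can the additional regions be filled with stable EPs? How many stable EPs can an $n$-neuron MNN with three-segment memristors have on one invariant manifold?}
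\end{quote}

There are reasons to expect the answer $c^n$. A neuron has only one memristor feeding back to itself. Each of its other memristors feeds a different neuron, where the signal is added to up to $n-2$ others. Since all interconnections are positive, this crosstalk cannot be removed by subtraction.

The goal of this paper is to show that the answer is nevertheless $n^{(1+o(1))n}$ (Theorem~\ref{th:main}). To leading order in the exponent, there can be as many stable EPs as linear regions. We then consider interconnections made of at most $W$ copies of a single three-segment device with equal outer slopes. For the stable EPs at which all interconnections are on an outer segment, we show that the maximum number is $\min\{W\sqrt n,n\}^{(1+o(1))n}$ (Theorem~\ref{th:levels}). The networks that attain these counts satisfy the hypotheses of the convergence theorem in \cite{DFPIT} once their corners are rounded. Their devices belong to the general three-segment class of that paper and have a steep middle segment, with an ON/OFF ratio of order $n^3$. The shape of the devices matters: convex interconnections with three-segment self-connections never give more than $3^n$ stable EPs (Property~\ref{prope:upper}).

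The lower bounds rest on two techniques. First, we arrange for the crosstalk to take few values as the state ranges over a large grid. One value is then shared by many states, and a suitable choice of manifold cancels it for all of them at once. Second, we obtain this structure from the lines of a finite plane and from the multiplicity codes of Kopparty, Saraf and Yekhanin \cite{KSY}, combined over several prime fields. The upper bound for limited weight resolution comes from a volume estimate.

\subsection{Preliminaries}
\label{sect:prelim}

We write $[\,\cdot\,]$ for the indicator of a condition, $e_j$ for the $j$-th unit vector and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are componentwise. For $\tau\ge0$, the number of vectors of $N$ nonnegative integers with sum at most $\tau N$ is
\begin{equation}
\label{eq:stars}
\binom{\lfloor \tau N\rfloor+N}{N}\le \bigl(\mathrm e(\tau+1)\bigr)^N .
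\end{equation}
Besides textbook facts on primes and martingales, we use three known results.

i) \emph{Kamke's comparison principle} (see \cite[Ch.~3]{Smith}). Let $f:\R^n\to\R^n$ be locally Lipschitz, with $f_i$ nondecreasing in $x_j$ for all $j\ne i$. If $f(a)\le0$, then the solution of $\dot x=f(x)$ with $x(0)=a$ satisfies $x(t)\le a$ for all $t\ge0$ at which it exists.

ii) \emph{Urysohn's inequality} (see \cite[Ch.~1]{Pisier}). Let $\Omega\subset\R^n$ be a convex body and $\xi$ a standard Gaussian vector. Then
\[
\vol(\Omega)^{1/n}\le \omega_n^{1/n}\,\frac{\E\max_{y\in\Omega}\langle\xi,y\rangle}{\E\|\xi\|_2},
\]
where $\omega_n\le(2\pi\mathrm e/n)^{n/2}$ is the volume of the Euclidean unit ball.

iii) \emph{The Schwartz--Zippel lemma with multiplicities} \cite[Lemma~8]{DKSS}. Let $F$ be a nonzero polynomial in $m$ variables over $\F_p$. Let $\operatorname{mult}(F,a)$ be the smallest degree of a monomial occurring in $F(a+X)$. Then $\sum_{a\in\F_p^m}\operatorname{mult}(F,a)\le p^{m-1}\deg F$.

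\section{MNN Model}
\label{sect:model}

We recall the model of \cite{DFPIT}. A memristor is described by an increasing flux-charge characteristic $\hat q$ with $\hat q(0)=0$, whose slope is the memductance. Neuron $i$ has a capacitor $C_i>0$ with voltage $v_i$, a net linear conductance $G_i$ of either sign, and a self-connection memristor $\hat q_i$ with flux $x_i$. Neuron $j\ne i$ acts on it through a memristor $\hat q_{ij}$ with flux $\varphi_{ij}$. For a missing interconnection we put $\hat q_{ij}=0$. The equations are
\begin{equation}
\label{eq:VCD}
C_i\dot v_i=-G_iv_i-\hat q_i'(x_i)v_i+\sum_{j\ne i}\hat q_{ij}'(\varphi_{ij})v_j,
\qquad \dot x_i=v_i,\qquad \dot\varphi_{ij}=v_j .
\end{equation}
The quantities
\[
Q_i=C_iv_i+G_ix_i+\hat q_i(x_i)-\sum_{j\ne i}\hat q_{ij}(\varphi_{ij}),
\qquad Q_{ij}=x_j-\varphi_{ij}
\]
are constant along solutions, and the initial conditions can give them arbitrary values. The $Q_{ij}$ are the offsets. The vector $Q$ of all the $Q_i$ and $Q_{ij}$ labels an invariant manifold, on which the MNN obeys
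\begin{equation}
\label{eq:FCD}
C_i\dot x_i=f_i(x)=-G_ix_i-\hat q_i(x_i)+\sum_{j\ne i}\hat q_{ij}(x_j-Q_{ij})+Q_i,
\qquad i=1,\dots,n .
\end{equation}
Every state with $v=0$ is an EP of \eqref{eq:VCD}. As in \cite{DFPIT}, EPs are therefore counted on one manifold at a time.

\begin{definition}
A \emph{memory} of the MNN on the manifold $Q$ is an asymptotically stable EP of \eqref{eq:FCD}.
\end{definition}

A characteristic is \emph{three-segment} if it is continuous and pwl, with corners $\sigma_-<0<\sigma_+$ and three positive slopes. Its \emph{ON/OFF ratio} is the largest slope divided by the smallest. We denote the outer slopes of $\hat q_i$ and $\hat q_{ij}$ by $G_i^\pm$ and $G_{ij}^\pm$. We call the MNN \emph{admissible} if its interconnection graph is strongly connected and
\begin{equation}
\label{eq:slope}
G_i+\min\{G_i^+,G_i^-\}>\sum_{j\ne i}\max\{G_{ij}^+,G_{ij}^-\},\qquad i=1,\dots,n .
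\end{equation}
By \cite[Theorem~1]{DFPIT}, if the corners of an admissible MNN are rounded to give $C^1$ characteristics with positive slopes, then almost every solution of \eqref{eq:VCD} converges.

\begin{definition}
Let $W\ge1$ be an integer. An MNN with three-segment memristors has \emph{resolution} $W$ if $\hat q_{ij}=w_{ij}\hat q$ for all $i\ne j$, where $w_{ij}\in\{0,1,\dots,W\}$ and $\hat q$ is a single three-segment characteristic with equal outer slopes. A memory $x$ of such an MNN is \emph{saturated} if $x_j-Q_{ij}\notin[\sigma_-,\sigma_+]$ whenever $w_{ij}\ne0$.
\end{definition}

An interconnection $w_{ij}\hat q$ amounts to $w_{ij}$ equal devices in parallel, with a common flux.

\section{Number of Memories of MNNs}
\label{sect:main}

This section states the results, which are proved in Sect.~\ref{sect:proof}. We begin with elementary upper bounds.

\begin{property}
\label{prope:upper}
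Consider an $n$-neuron MNN with three-segment self-connections, on a given manifold.
\begin{enumerate}
\item[a)] If the interconnections are three-segment, there are at most $(2n+1)^n$ memories.
\item[b)] If, in addition, all memristors have the same corners and all offsets vanish, there are at most $3^n$ memories.
\item[c)] If the interconnection characteristics are convex, not necessarily pwl, there are at most $3^n$ memories, whatever the offsets.
\end{enumerate}
\end{property}

\begin{proof} See Sect.~\ref{sect:elem}. \end{proof}

Let $S(n)$ be the largest number of memories that an $n$-neuron MNN with three-segment memristors can have on one manifold. Let $S(n,W)$ be the largest number of saturated memories that an $n$-neuron MNN of resolution $W$ can have on one manifold.

\begin{theorem}
\label{th:main}
For every $\varepsilon>0$ and all sufficiently large $n$,
\[
n^{(1-\varepsilon)n}\le S(n)\le(2n+1)^n .
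\]
The lower bound is achieved by an admissible MNN.
\end{theorem}

\begin{theorem}
\label{th:levels}
For every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and all integers $W\ge1$,
\[
(n^{-\varepsilon}\Lambda)^n\le S(n,W)\le(39\Lambda)^n,
\qquad\text{where }\Lambda=\min\{W\sqrt n,\,n\}.
\]
The lower bound is achieved by a fully connected admissible MNN with $C_i=G_i=1$, $\hat q_i=\hat q$ and $1\le w_{ij}\le\min\{W,\sqrt n\}$, where
\begin{equation}
\label{eq:device}
\hat q(\varphi)=\eta\varphi+4\sat(\varphi),\qquad \sat(\varphi)=\tfrac12\bigl(|\varphi+1|-|\varphi-1|\bigr),
\end{equation}
and $\eta=1/(36n^3)$. The offsets are $O(n^{3/2})$, and each of the memories constructed attracts a cube of side $2$ exponentially. These memories persist, with the same attracted cubes, if each component of $Q$ is changed by at most $1/4$ and if $\hat q$ is rounded within distance $1$ of its corners.
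\end{theorem}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:levels}] See Sect.~\ref{sect:final}. \end{proof}

\begin{remark}
For $W=1$, all $n$ neurons are identical and so are all $n^2$ memristors. The circuit depends only on $n$. It has at most $3^n$ memories when the offsets vanish, and $n^{(1/2-o(1))n}$ saturated memories on an open set of other manifolds. The difference is due entirely to the initial conditions.
\end{remark}

\begin{remark}
In terms of information, Theorem~\ref{th:levels} says that saturated memories can hold
\[
\min\bigl\{\tfrac12\log_2n+\log_2W,\ \log_2n\bigr\}+o(\log n)
\]
bits per neuron, and no more. To leading order, each bit of weight resolution adds one bit per neuron until $W$ reaches $\sqrt n$.
\end{remark}

\begin{remark}
The HP memristor has a convex characteristic \cite[Sect.~5.1]{DFPIT}. Property~\ref{prope:upper}c) therefore applies to the MNNs with HP interconnections and pwl self-connections of \cite[Sect.~5.3]{DFPIT}. Note that our upper bounds refer to the exact pwl characteristics, whereas the lower bounds hold with or without rounding.
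\end{remark}

\section{Proof of the Main Results}
\label{sect:proof}

The proof has the following steps.
1) Prove Property~\ref{prope:upper} (Sect.~\ref{sect:elem}).
2) Bound the number of saturated memories by a volume (Sect.~\ref{sect:volume}).
3) Turn the fixed points of a discrete threshold network into memories (Sect.~\ref{sect:real}).
4) Show that thresholds can imitate connections that respond to an interval, at a small cost (Sect.~\ref{sect:interval}).
5) Construct a network of interval connections with many fixed points (Sect.~\ref{sect:construct}).
6) Combine the estimates (Sect.~\ref{sect:final}).

\subsection{Proof of Property~\ref{prope:upper}}
\label{sect:elem}

The variable $x_j$ enters at most $n$ characteristics in \eqref{eq:FCD}. Their corners partition the $x_j$-axis into at most $2n+1$ intervals in case a), and into three intervals in case b). We assign each corner to the interval on its right. A product of such intervals is convex, and $f$ is affine on it. If it contains two EPs, then the segment joining them consists of EPs, and neither is asymptotically stable. This proves a) and b).

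For c), partition each axis using only the corners of the self-connection. We call the $3^n$ resulting products \emph{self-cells}. On a self-cell every $f_i$ is convex. Suppose one self-cell contains two memories $x\ne x'$, named so that $x_i'<x_i$ for some $i$. For $0<t<1$, the point $a=x+t(x'-x)$ satisfies $f(a)\le0$ by convexity. By Kamke's principle, the $i$-th component of the solution starting at $a$ never exceeds $a_i<x_i$. This solution does not tend to $x$, although $a$ can be taken arbitrarily close to $x$. This is a contradiction. \qed

\subsection{Upper Bound for Saturated Memories}
\label{sect:volume}

\begin{prop}
\label{prop:volume}
For all $n,W\ge1$ we have $S(n,W)\le(39W\sqrt n)^n$.
\end{prop}

\begin{proof}
Fix an MNN of resolution $W$ and a manifold. For $x\in\R^n$ define $y(x)\in\Z^n$ by
\[
y_i(x)=\sum_{j\ne i}w_{ij}\,[x_j>Q_{ij}],
\]
and let $Y=\{y(x):x\in\R^n\}$. The outer slopes of $\hat q$ are equal, so there are constants $\alpha,\beta,\gamma$ with $\hat q(\varphi)=\alpha\varphi+\beta[\varphi>0]+\gamma$ for $\varphi\notin[\sigma_-,\sigma_+]$. Hence, at any point $x$ where all interconnections are outside $[\sigma_-,\sigma_+]$, we have $f(x)=Mx+b$, with $M$ and $b$ determined by $y(x)$ and the self-cell of $x$.

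Suppose two saturated memories $x\ne x'$ have the same self-cell and $y(x)=y(x')$. Then $M(x'-x)=0$. For small $t>0$, the point $x+t(x'-x)$ lies in the same self-cell and leaves every interconnection on the same segment as $x$ does. It is thus an EP, which is impossible because $x$ is isolated. So there are at most $3^n|Y|$ saturated memories.

Let $\Omega=\operatorname{conv}(Y)+[-\frac12,\frac12]^n$. The unit cubes centered at the points of $Y$ have disjoint interiors, so $|Y|\le\vol(\Omega)$. For a standard Gaussian vector $\xi$,
\[
\max_{y\in\Omega}\langle\xi,y\rangle
=\frac12\|\xi\|_1+\sum_{j=1}^n\ \max_{t\in\R}\sum_{i\ne j}w_{ij}\xi_i\,[t>Q_{ij}] .
\]
Fix $j$ and order the indices $i$ by increasing $Q_{ij}$. The inner sums are then partial sums of independent centered variables with total variance at most $nW^2$. By Doob's $L^2$ inequality, their maximum has expectation at most $2W\sqrt n$. Therefore
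\[
\E\max_{y\in\Omega}\langle\xi,y\rangle\le\frac n2+2Wn^{3/2}\le\frac52Wn^{3/2}.
\]
Since $\E\|\xi\|_2\ge\E\|\xi\|_1/\sqrt n=\sqrt{2n/\pi}$, Urysohn's inequality gives
\[
|Y|^{1/n}\le\sqrt{\frac{2\pi\mathrm e}{n}}\cdot\frac{\frac52Wn^{3/2}}{\sqrt{2n/\pi}}
=\frac52\pi\sqrt{\mathrm e}\;W\sqrt n<13W\sqrt n . \qedhere
\]
\end{proof}

\subsection{From Threshold Networks to MNNs}
\label{sect:real}

A \emph{threshold network} on $n$ nodes is given by integer weights $w_{ij}\ge0$, integer thresholds $\theta_{ij}$ and integer biases $c_i$. Its \emph{fixed points} are the solutions $z\in\Z^n$ of
\begin{equation}
\label{eq:threshold}
z_i=c_i+\sum_{j\ne i}w_{ij}\,[z_j\ge\theta_{ij}],\qquad i=1,\dots,n .
\end{equation}

\begin{lemma}
\label{lem:real}
Let $W\ge1$ be an integer and $0<\eta\le(6nW)^{-2}$. Suppose a threshold network on $n$ nodes has weights at most $W$ and has $K$ fixed points. Then there is a fully connected admissible MNN of resolution $W$, with $C_i=G_i=1$ and $\hat q_i=\hat q$ given by \eqref{eq:device}, that has at least $K$ saturated memories on a manifold with $|Q_{ij}|\le12nW$. These $K$ memories have the attraction and persistence properties stated in Theorem~\ref{th:levels}.
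\end{lemma}

\begin{proof}
By translating each coordinate together with its thresholds, we may assume that all $c_i=1$. The fixed points then satisfy $1\le z_i\le nW$. Raise to $1$ any threshold below $1$, and lower to $nW+1$ any threshold above $nW+1$. Replace each connection of weight $0$ by one of weight $1$ and threshold $nW+1$. All $K$ fixed points survive these changes.

Build the MNN with these weights. It is fully connected, and \eqref{eq:slope} holds because $\eta nW<1$. Choose
\[
Q_{ij}=8\theta_{ij}-4,\qquad Q_i=12+\sum_{j\ne i}w_{ij}(4+\eta Q_{ij}).
\]
For each of the $K$ fixed points $z$, let $D_z=\{x:\|x-8z\|_\infty\le1\}$. These cubes are disjoint. On $D_z$ we have $x_i\ge7$. Moreover, $x_j-Q_{ij}\ge3$ if $z_j\ge\theta_{ij}$, and $x_j-Q_{ij}\le-3$ otherwise. Thus
\[
\hat q(x_i)=\eta x_i+4,\qquad
\hat q(x_j-Q_{ij})=\eta(x_j-Q_{ij})+8\,[z_j\ge\theta_{ij}]-4 .
\]
Substituting in \eqref{eq:FCD} and using \eqref{eq:threshold}, we obtain on $D_z$
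\begin{equation}
\label{eq:box}
\dot x=8z-x+\eta Ax+\delta,
\end{equation}
where $A_{ij}=w_{ij}$ for $j\ne i$, $A_{ii}=-1$ and $\delta=0$.

If each component of $Q$ is changed by at most $1/4$, all arguments of $\hat q$ still exceed $2$ in absolute value. Rounding the corners therefore has no effect on $D_z$, and \eqref{eq:box} holds with a constant vector $\delta$ satisfying $\|\delta\|_\infty\le\frac14+\frac14\eta nW\le\frac12$.

We have $\|A\|_\infty\le nW$, and $\|x\|_\infty\le9nW$ on $D_z$. Hence $\|\eta Ax+\delta\|_\infty\le3/4$ on $D_z$, and the vector field points strictly inward on every face. Also $\eta\|A\|_\infty\le1/36$, so $x\mapsto8z+\eta Ax+\delta$ is a contraction of $D_z$ into its interior. Its fixed point $\bar x$ is an EP, and every solution starting in $D_z$ satisfies
\[
\|x(t)-\bar x\|_\infty\le\mathrm e^{-35t/36}\,\|x(0)-\bar x\|_\infty .
\]
Thus $\bar x$ is a saturated memory with the required properties.
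\end{proof}

\subsection{From Interval Networks to Threshold Networks}
\label{sect:interval}

An \emph{interval network} on $N$ nodes has integer weights $w_{ij}\ge0$, integers $a_{ij}\le b_{ij}$ and integer biases $c_i$. Its fixed points are the solutions $z\in\Z^N$ of
\begin{equation}
\label{eq:intnet}
z=c+\Psi(z),\qquad \Psi_i(z)=\sum_{j\ne i}w_{ij}\,[a_{ij}\le z_j<b_{ij}] .
\end{equation}
An interval connection is not monotone, so no passive memristor implements it. Several copies of the network can nevertheless imitate such connections jointly. A connection sends its signal to its own copy from $a_{ij}$ on, and to all the other copies from $b_{ij}$ on. Beyond $b_{ij}$ the signal is common to all copies, and signals of this kind will be absorbed in the bias.

\begin{lemma}
\label{lem:copies}
Let $W,B\ge1$ be integers. Suppose an interval network on $N$ nodes has weights at most $W$ and has $K$ fixed points. Then some threshold network on $BN$ nodes has weights at most $W$ and at least $K^B/(BNW)^N$ fixed points.
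\end{lemma}

\begin{proof}
The nodes are the pairs $(i,t)$ with $1\le i\le N$ and $1\le t\le B$. For $j\ne i$, connect $(j,t')$ to $(i,t)$ with weight $w_{ij}$. The threshold is $a_{ij}$ if $t'=t$, and $b_{ij}$ if $t'\ne t$. All other weights are zero.

Write a state as $(z^1,\dots,z^B)$, with $z^t\in\Z^N$. Since $[z_j^t\ge a_{ij}]=[a_{ij}\le z_j^t<b_{ij}]+[z_j^t\ge b_{ij}]$, the total input to $(i,t)$ is
\[
\Psi_i(z^t)+R_i,\qquad\text{where }R_i=\sum_{t'=1}^B\sum_{j\ne i}w_{ij}\,[z_j^{t'}\ge b_{ij}] .
\]
The integer $R_i$ does not depend on $t$, and it lies between $0$ and $B(N-1)W$. So the vector $R$ takes at most $(BNW)^N$ values.

There are $K^B$ states in which every $z^t$ solves \eqref{eq:intnet}. At least $K^B/(BNW)^N$ of them share one value $R^*$ of $R$. These states are all fixed points if $(i,t)$ is given the bias $c_i-R_i^*$.
\end{proof}

\subsection{An Interval Network with Many Fixed Points}
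\label{sect:construct}

We would like node $j$, when at level $\lambda$, to add $\lambda e_j$ to the input vector $\Psi$. It has no connection to itself, and it can use each of its other connections only once. The next lemma provides many sparse substitutes for $e_j$, which are correct modulo a subspace of small dimension. It is a form of the local correctability of multiplicity codes \cite{KSY}.

\begin{lemma}
\label{lem:code}
Fix an integer $m\ge2$. For every sufficiently large $N$ there are $m$ distinct primes $p\in[N^{1/(2m)},N^{1/m}]$ and, for each of them, a subspace $V_p\subset\F_p^N$ such that:
\begin{enumerate}
\item[a)] $\dim V_p\le N/m$;
\item[b)] for every index $j$ and every set $Z\subset\{1,\dots,N\}$ with $|Z|\le N^{1-2/m}$, some vector in $e_j+V_p$ vanishes on $Z\cup\{j\}$ and has at most $N^{2/m}$ nonzero entries.
\end{enumerate}
\end{lemma}

\begin{proof} See Appendix~A. \end{proof}

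\begin{prop}
\label{prop:many}
Fix an integer $m\ge12$. For every sufficiently large $N$ and every real $U\in[1,\sqrt N]$, there is an interval network on $N$ nodes with weights at most $U$ and with at least $(UN^{1/2-10/m})^N$ fixed points.
\end{prop}

\begin{proof}
Throughout the proof, how large $N$ must be depends only on $m$.

\emph{Levels.} Let $p_1,\dots,p_m$ be the primes of Lemma~\ref{lem:code}. Let $r\in\{0,\dots,m\}$ be the largest index for which $P=p_1\cdots p_r\le U$, where the empty product is $1$. Then
\begin{equation}
\label{eq:P}
UN^{-1/m}\le P\le U .
\end{equation}
Indeed, if $r<m$ then $Pp_{r+1}>U$, and if $r=m$ then $P\ge\sqrt N\ge U$. Put $k=\lfloor N^{1/2-5/m}\rfloor$. We consider the $(kP)^N$ states $z\in\{0,\dots,kP-1\}^N$ and write
\[
z=Pu+\rho,\qquad 0\le u_j<k,\quad 0\le\rho_j<P .
\]
One family of connections will reproduce $Pu$, and another will reproduce $\rho$. In both cases the error will take few values.

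\emph{First family.} By Bertrand's postulate there is a prime $\ell$ with $\sqrt N\le\ell\le3\sqrt N$. Identify the nodes with $N$ distinct points of the plane $\F_\ell^2$. If $i\ne j$ lie on a line of slope $d\in\{1,\dots,k-1\}$, connect $j$ to $i$ with weight $P$ and interval $[0,dP)$. Two points lie on only one line and $k\le\ell$, so this is unambiguous. The connection is active exactly when $u_j<d$.

For a line $L$ of slope $d$, let $h_L(z)$ be the number of nodes $j\in L$ with $u_j<d$. Let $\mu_i(z)$ be the sum of $h_L(z)$ over the $k-1$ lines through $i$ with slopes $1,\dots,k-1$. Node $i$ is itself counted $k-1-u_i$ times in this sum. The input vector supplied by the first family is therefore
\begin{equation}
\label{eq:coarse}
Pu+P\mu(z)-P(k-1)\mathbf 1 .
\end{equation}
Fewer than $k\ell$ lines are involved, and $0\le h_L\le\ell$. Since $k\ell\le3N^{1-5/m}$, for large $N$ the number of values taken by the vector $\mu(z)$ is at most
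\begin{equation}
\label{eq:mu}
(\ell+1)^{k\ell}\le2^N .
\end{equation}

\emph{Second family.} Fix a node $j$ and treat the levels $\lambda=0,\dots,kP-1$ in turn. Let $Z$ be the set of nodes that already receive a connection from $j$, in either family. For each $\nu\le r$, Lemma~\ref{lem:code}b) gives a vector $y^{(\nu)}\in e_j+V_{p_\nu}$ that vanishes on $Z\cup\{j\}$ and has at most $N^{2/m}$ nonzero entries. By the Chinese remainder theorem there is a unique $g_{j,\lambda}\in\{0,\dots,P-1\}^N$ with
\[
g_{j,\lambda}\equiv\lambda\,y^{(\nu)}\pmod{p_\nu},\qquad\nu=1,\dots,r .
\]
(If $r=0$, then $g_{j,\lambda}=0$.) This vector vanishes on $Z\cup\{j\}$ and has at most $mN^{2/m}$ nonzero entries. Connect $j$ to each node $i$ in its support, with weight $(g_{j,\lambda})_i$ and interval $[\lambda,\lambda+1)$.

The lemma applies at every stage, because $kP\le N^{1-5/m}$ and hence
\[
|Z|\le k\ell+kP\cdot mN^{2/m}\le3N^{1-5/m}+mN^{1-3/m}\le N^{1-2/m}
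\]
for large $N$. Each ordered pair of distinct nodes has received at most one connection, and we give weight zero to the remaining pairs. All weights are at most $P\le U$.

The second family supplies the input vector $\sum_jg_{j,z_j}$. Together with \eqref{eq:coarse}, this gives
\begin{equation}
\label{eq:defect}
\Psi(z)-z=P\mu(z)-P(k-1)\mathbf 1+\Delta(z),\qquad\text{where }\Delta(z)=\sum_{j=1}^Ng_{j,z_j}-\rho .
\end{equation}

\emph{The values of $\Delta$.} The vector $\Delta(z)$ is determined by its residue modulo $P$ and by the quotients $\lfloor\Delta_i(z)/P\rfloor$. We count these separately.

Modulo $p_\nu$, we have $g_{j,z_j}\in z_je_j+V_{p_\nu}$ and $\rho\equiv z$. So $\Delta(z)$ reduces to an element of $V_{p_\nu}$ for each $\nu\le r$. By Lemma~\ref{lem:code}a), the number of possible residues modulo $P$ is at most
\begin{equation}
\label{eq:res}
\prod_{\nu\le r}p_\nu^{N/m}=P^{N/m}\le N^{N/(2m)} .
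\end{equation}
Next, $\Delta_i(z)>-P$, so the integers $1+\lfloor\Delta_i(z)/P\rfloor$ are nonnegative. Because the vectors $g_{j,\lambda}$ are sparse, the sum of these integers is at most
\[
N+\frac1P\sum_{j=1}^N\|g_{j,z_j}\|_1\le(1+mN^{2/m})N .
\]
By \eqref{eq:stars}, the number of possible quotient vectors is at most
\begin{equation}
\label{eq:quot}
\bigl(\mathrm e(2+mN^{2/m})\bigr)^N .
\end{equation}

\emph{Choice of the bias.} For large $N$, the product of the bounds \eqref{eq:mu}, \eqref{eq:res} and \eqref{eq:quot} is at most $N^{3N/m}$. By \eqref{eq:defect}, this bounds the number of values of $\Psi(z)-z$. Some value $-c$ is therefore taken at $(kPN^{-3/m})^N$ or more states, and all these states satisfy $z=c+\Psi(z)$. Finally, $k\ge N^{1/2-6/m}$ for large $N$, so \eqref{eq:P} gives $kPN^{-3/m}\ge UN^{1/2-10/m}$.
\end{proof}

\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:levels}}
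\label{sect:final}

The upper bounds follow from Property~\ref{prope:upper}a) and Proposition~\ref{prop:volume}, since $2n+1\le39n$.

For the lower bound in Theorem~\ref{th:levels}, fix an integer $m\ge\max\{12,13/\varepsilon\}$. Let $n$ be large in terms of $m$, and put $N=\lfloor n/m\rfloor$ and $U=\min\{W,\sqrt N\}$. Apply Proposition~\ref{prop:many}, and then Lemma~\ref{lem:copies} with $B=m$ and weight bound $\lfloor U\rfloor$. Add $n-mN<m$ unconnected nodes. The result is a threshold network on $n$ nodes, with weights at most $\lfloor U\rfloor$, whose number of fixed points is at least
\[
\frac{(UN^{1/2-10/m})^{mN}}{(mNU)^N}\ \ge\ \Bigl(\frac{\Lambda\,n^{-12/m}}{2m}\Bigr)^{mN}.
\]
Here we used $mNU\le n^2$ and $U\sqrt N\ge\Lambda N/n\ge\Lambda/(2m)$. The base on the right is at most $n$, and $n-m<mN\le n$. For large $n$, independently of $W$, the number of fixed points is thus at least
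\[
n^{-m}\Bigl(\frac{\Lambda\,n^{-12/m}}{2m}\Bigr)^{n}\ge(\Lambda\,n^{-13/m})^n\ge(n^{-\varepsilon}\Lambda)^n .
\]
Since $U\le\sqrt n$, Lemma~\ref{lem:real} applies with weight bound $\lfloor U\rfloor$ and $\eta=1/(36n^3)$. It yields an MNN with all the stated properties. This proves Theorem~\ref{th:levels}.

Taking $W=\lceil\sqrt n\rceil$ gives $\Lambda=n$, and hence the lower bound in Theorem~\ref{th:main}. \qed

\section{Examples}
\label{sect:examples}

We give two families of MNNs that do not need multiplicity codes. The first sharpens Theorem~\ref{th:levels} for identical devices along a sequence of sizes. In the second, all parameters and all the memories counted are explicit.

\subsection{An MNN with Identical Memristors}

Let $\ell$ be a prime, $N=\ell^2$ and $1\le k\le\ell$. Use only the first family of connections of Sect.~\ref{sect:construct}, with $P=1$. By \eqref{eq:coarse}, the vector $\Psi(z)-z$ takes at most $(\ell+1)^{k\ell}$ values on $\{0,\dots,k-1\}^N$. Lemmas~\ref{lem:copies} and~\ref{lem:real} then give, for $n=B\ell^2$,
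\[
S(n,1)^{1/n}\ge k\,(\ell+1)^{-k/\ell}\,n^{-1/B}.
\]
Choose $B=\lceil\ln\ell\rceil$ and $k=\lfloor\ell/\ln\ell\rfloor$. The last two factors stay bounded away from zero as $\ell\to\infty$. For these values of $n$ there is thus an absolute constant $c>0$ with
\[
\frac{c\sqrt n}{(\ln n)^{3/2}}\le S(n,1)^{1/n}\le39\sqrt n .
\]

\subsection{An MNN Storing All Perfect Matchings}

Let $N$ be even and $s_i=\sum_{j\ne i}j$, where $i$ and $j$ range over $\{1,\dots,N\}$. Consider the threshold network on $n=2N$ nodes given by
\begin{align*}
z_i&=-s_i+\sum_{j\ne i}j\,\bigl([z_j\ge i]+[z_j'\ge-i]\bigr),\\
z_i'&=-s_i+\sum_{j\ne i}j\,\bigl([z_j\ge i+1]+[z_j'\ge-i+1]\bigr).
\end{align*}
When $z'=-z$, the two parentheses equal $1+[z_j=i]$ and $1-[z_j=i]$, respectively. Both equations then reduce to
\[
z_i=\sum_{j\ne i}j\,[z_j=i] .
\]
This holds whenever $z_i$ is the partner of $i$ in a perfect matching of $\{1,\dots,N\}$. By Lemma~\ref{lem:real} with $W=N$, an admissible MNN therefore has, on one manifold, a memory for each of the $(N-1)!!=n^{(1/4-o(1))n}$ perfect matchings.

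\section{Discussion}
\label{sect:disc}

\begin{remark}
The model, its reduction to \eqref{eq:FCD} and the numerical observation that offsets create new linear regions are due to \cite{DFPIT}. The closest counting results known to us are those for staircase activations \cite{WLC}. They yield $(n+1)^n$ stable EPs if each neuron is given a private $n$-step nonlinearity, which amounts to $n$ three-segment devices all feeding back to that neuron. A fully connected MNN has as many nonlinear elements, but only one for each ordered pair of neurons. Theorem~\ref{th:main} shows that this wiring loses nothing in the leading term of the exponent. Theorem~\ref{th:levels} shows that, for identical devices and saturated memories, it loses exactly one half.
\end{remark}

\begin{remark}
Networks with a separate threshold on each connection are standard in gene regulation. The persistence of their EPs under steep continuous nonlinearities is well known (see \cite{DGKMO} and its references), and Lemma~\ref{lem:real} is a quantitative instance of it. Stable matchings offer another comparison. They are the fixed points of a monotone map in which each agent sees one threshold of each potential partner's state and picks the best available partner \cite{Adachi}. Their number is at most $c^n$ \cite{KOW}. The construction in Sect.~\ref{sect:proof} shows that no such bound holds when threshold signals are combined by positive sums.
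\end{remark}

\begin{remark}
Codes have been used before to produce many fixed points, both in Boolean networks \cite{GRR} and in associative memories \cite{CF}. Disjoint repair sets obtained from point-line incidence structures appear in \cite{FVY}, and those obtained from multiplicity codes appear in \cite{AY}. We claim no novelty for the coding theory behind Lemma~\ref{lem:code}. What is added here is the passage from arithmetic in finite fields to sums of increasing real functions. Sparsity makes the carries cheap to fix (Proposition~\ref{prop:many}), and the use of several copies removes the need for non-monotone connections (Lemma~\ref{lem:copies}).
\end{remark}

\begin{remark}
As in \cite{CLS,WLC,HT,CF}, the memories form a structured set. We do not claim that this many arbitrarily prescribed patterns can be stored. The lower bounds in the two theorems are asymptotic, and the components $Q_i$ of the manifold are obtained by a counting argument.
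\end{remark}

\section{Conclusion}

This paper has determined, to leading order in the exponent, how many stable EPs an MNN with three-segment memristors can have on one invariant manifold. The offsets raise the maximum from exponential to $n^{(1+o(1))n}$, even though all interconnections are positive. For saturated memories at resolution $W$, the maximum is $\min\{W\sqrt n,n\}^{(1+o(1))n}$. Three questions are left open. The first is whether superexponential growth is possible with a bounded ON/OFF ratio. The second is whether it is possible when the middle segment is the least steep one, as in the pwl simulations of \cite{DFPIT}. The third is whether unsaturated memories can raise the exponent $1/2$ for identical devices.

\section*{Appendix A}

We prove Lemma~\ref{lem:code}, following the construction of \cite{KSY}.

Let $J=\binom{s+m-1}{m}$ be the number of monomials of degree less than $s$ in $m$ variables. Since $s^m/(m!\,J)\to1$ as $s\to\infty$, we can fix $s$, depending only on $m$, so that
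\begin{equation}
\label{eq:rate}
\frac{s^m}{m!\,J}>1-\frac1m .
\end{equation}
Take the $m$ largest primes not exceeding $(N/J)^{1/m}$, and let $p$ be any of them. Then $Jp^m\le N$, and the prime number theorem gives $Jp^m/N\to1$ as $N\to\infty$. In particular, $N^{1/(2m)}\le p\le N^{1/m}$ for large $N$.

For $F\in\F_p[X_1,\dots,X_m]$ and $a\in\F_p^m$, the \emph{jet} of $F$ at $a$ is the list of the $J$ coefficients of the monomials of degree less than $s$ in $F(a+X)$. To each $F$ of degree less than $s(p-1)$, associate the list of its jets at all points, padded with zeros to length $N$. These lists form a subspace $\mathcal C\subset\F_p^N$. We take $V_p=\mathcal C^\perp$.

\emph{Proof of a).} If all jets of a nonzero such $F$ vanished, its multiplicities would sum to at least $sp^m>p^{m-1}\deg F$. This contradicts result iii) of Sect.~\ref{sect:prelim}. The map from polynomials to lists is therefore injective, and
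\[
\dim\mathcal C=\binom{s(p-1)-1+m}{m}\ge\frac{s^m(p-1)^m}{m!}=\Bigl(\frac{s^m}{m!\,J}+o(1)\Bigr)N .
\]
By \eqref{eq:rate}, $\dim V_p=N-\dim\mathcal C\le N/m$ for large $N$.

\emph{Proof of b).} If $j$ is a padding coordinate, then $e_j\in V_p$ and the zero vector has the required properties. Otherwise $j$ belongs to the jet at some point $a$. The space $\F_p^{m-1}$ contains $\lfloor p/s\rfloor^{m-1}$ pairwise disjoint grids $H$, each a product of $m-1$ sets of size $s$. The corresponding sets
\[
T_H=\{a+t(1,h):\ t\in\F_p\setminus\{0\},\ h\in H\}
\]
are pairwise disjoint and do not contain $a$.

Suppose that $\deg F<s(p-1)$ and that the jets of $F$ vanish on $T_H$. We claim that its jet at $a$ vanishes too. For $h\in H$, the univariate polynomial $F(a+Y(1,h))$ is divisible by $(Y-t)^s$ for each of the $p-1$ elements $t\ne0$. Its degree is less than $s(p-1)$, so it is zero. Its coefficient of $Y^d$ is $F_d(1,h)$, where $F_d$ is the homogeneous part of degree $d$ of $F(a+X)$. For $d<s$, the polynomial $F_d(1,\cdot)$ has degree less than $s$ and vanishes on the grid $H$, so it is zero. By homogeneity $F_d=0$, which proves the claim.

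It follows that, on $\mathcal C$, the $j$-th coordinate is a linear combination of the coordinates belonging to the points of $T_H$. Equivalently, some vector of $e_j+V_p$ is supported on those coordinates. There are at most $Js^{m-1}p$ of them, which is at most $N^{2/m}$ for large $N$.

These sets of coordinates are disjoint for different $H$, and none contains $j$. Their number $\lfloor p/s\rfloor^{m-1}$ is of order $N^{1-1/m}$, so it exceeds $N^{1-2/m}\ge|Z|$ for large $N$. One of them therefore avoids $Z$. \qed

\end{document}
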